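# Spreading without time-scale separation on the nearest-neighbour chain: avalanches merge at size 1/p

Claude

*Autonomous unpublished manuscript*

**Abstract.** When nodes activate spontaneously with a small probability $p$, independent cascades merge, and avalanche sizes follow the law of an isolated cascade only up to a merging scale $s_m$. Korchinski, Orlandi, Son and Davidsen derived $s_m\sim p^{-2/3}$ in mean-field theory and measured $s_m\sim p^{-0.75}$ on nearly one-dimensional networks. We ask how large this scale can be. On undirected networks, counting active sites shows that a cascade power law with exponent below 2 cannot persist beyond sizes of order $1/p$. We prove that the nearest-neighbour chain reaches this scale: on its critical line, near the directed-percolation point, $s_m$ lies between two constant multiples of $1/p$. We also locate this part of the line. Up to constants, the critical value of $p$ is the inverse of the cut-off size of subcritical directed percolation. If the cut-off exponent $\sigma_{DP}$ exists, the exponent of the line is therefore exactly $1/\sigma_{DP}$, numerically 2.55, in place of the mean-field value 3. The bounds on the chain use no scaling hypothesis.

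## I. Introduction

Avalanches in neural tissue and outbreaks in contact networks are often described by directed percolation (DP), in which one cascade ends before the next begins. Spontaneous activity removes this separation of time scales. Activity can still be divided into *causal webs* by following the links of the network [1], but a web may then contain many cascades.

Korchinski *et al.* [2] studied these webs in a model with transmission probability $q$ and spontaneous activation probability $p$. They found a critical line $p_c(q)$ ending at the DP point $q_{DP}$. Along it, the size distribution passes from a DP power law to a steeper one at a size $s_m$. Their mean-field theory gives $p_c\sim(q_{DP}-q)^3$ and $s_m\sim p^{-2/3}$. On small-world networks with few shortcuts they measured $s_m\sim p^{-0.75}$, which they attributed to (1+1)-dimensional DP. This raises two questions: how far can the DP regime extend, and what are the true exponents in one dimension?

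Related transitions have been studied for epidemics with many seeds [3]. The closest one-dimensional work is by Fröjdh and den Nijs [4], who added spontaneous ignition to a (1+1)-dimensional forest-fire model. They estimated its critical line by requiring one ignition per correlation volume, and noted that this could only be approximate. For DP itself, Duminil-Copin, Tassion and Teixeira proved box-crossing estimates at criticality [5], from which Sakai derived hyperscaling [6]. We know of no earlier derivation of either web exponent in one dimension.

Here we determine the merging scale and the critical line on the chain, both up to constants. The main difficulty is to show that an infinite web forms. Large cascades on a chain coalesce, so once each correlation volume holds one, further large cascades add little. We show that capturing smaller cascades makes the edge of a web advance linearly in time, while a single cascade spreads only sublinearly.

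## II. Results

### A. Model

The network is $\mathbb Z$ with links in both directions between neighbours, as in Fig. 1 of Ref. [2]. A node with $m$ active neighbours is active at the next step with probability $1-(1-p)(1-q)^m$.

Space-time splits into two independent sublattices, and we keep the sites $(x,t)$ with $x+t$ even. Independently, each bond from $(x,t)$ to $(x\pm1,t+1)$ is *open* with probability $q$ and each site is a *seed* with probability $p$. An open path follows open bonds forward in time and may have length zero. In the stationary state, a site is active exactly when an open path leads to it from a seed. A *web* is a connected component of active sites, where sites sharing a bond are adjacent whether or not it is open.

The *cascade* $\mathcal C$ of the origin is the set of sites reached from it by open paths. For $q<q_{DP}$, its cut-off size $s_c(q)$ is given by
$$\frac1{s_c(q)}=\liminf_{s\to\infty}\,-\frac1s\log P(|\mathcal C|\ge s).$$
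The critical line $p_c(q)$ is the infimum of those $p$ for which an infinite web has positive probability.

Let $\mathcal W$ be the web of the origin, empty if the origin is inactive. The number per site of finite webs of size at least $s$ is
$$\rho(s)=E\big[\,|\mathcal W|^{-1};\ s\le|\mathcal W|<\infty\big].$$
Without merging, this would be $pP(|\mathcal C|\ge s)$. We define the merging scale $s_m$ as any maximizer of $s^{2/3}\rho(s)$. This locates the kink between two power laws whose size exponents lie on either side of $5/3$, as the mean-field values $3/2$ and $5/2$ do.

### B. A ceiling for the directed-percolation regime

Consider any undirected network, with the origin at a fixed or uniformly chosen node. Suppose that $P(|\mathcal C|\ge s)\le As^{1-\tau}$ with $1<\tau<2$. By time reversal, the probability of being active satisfies
$$\Phi\le E\min(1,p|\mathcal C|)\le C(A,\tau)\,p^{\tau-1}.$$
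Hence
$$\rho(s)\le\Phi/s\le C(A,\tau)\,p\,s^{1-\tau}\,(ps)^{\tau-2}.\tag{1}$$
The DP law $\rho(s)\approx ps^{1-\tau}$ must therefore fail once $s\gg1/p$. Both merging scales reported in Ref. [2] lie far below this ceiling.

### C. Analytical results on the chain

We write $f\asymp g$ when $f/g$ is bounded between two positive absolute constants.

**Theorem 1 (critical line).** *On the nearest-neighbour chain, for all $q<q_{DP}$ sufficiently close to $q_{DP}$,*
$$p_c(q)\asymp 1/s_c(q).$$
*In particular, $p_c(q)\le C(q_{DP}-q)^2$.*

**Theorem 2 (merging scale).** *There is a constant $\varepsilon>0$ such that, for the same $q$, with $p=p_c(q)$ and $s_*=\varepsilon/p$,*
$$\rho(s)\asymp p\,P(|\mathcal C|\ge s)\qquad(1\le s\le s_*),\tag{2}$$
*and*
$$\frac{\rho(s)}{\rho(s_*)}\le C\begin{cases}(s_*/s)^{1/3},&1\le s\le s_*,\\ s_*/s,&s\ge s_*.\end{cases}\tag{3}$$
*Consequently $s_m\asymp1/p$.*

By Eq. (2), merging changes the cumulative size distribution only by bounded factors up to the ceiling. In terms of size exponents, Eq. (3) gives $\tau\le4/3$ below $s_*$ and $\tau\ge2$ above it.

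If $s_c=(q_{DP}-q)^{-1/\sigma_{DP}+o(1)}$, Theorem 1 gives $p_c=(q_{DP}-q)^{1/\sigma_{DP}+o(1)}$, and conversely. The table uses the numerical value of $\sigma_{DP}$ from Ref. [7].

| Network | $a$ in $p_c\sim(q_{DP}-q)^a$ | $b$ in $s_m\sim p^{-b}$ |
|---|---|---|
| $k$-regular, derived in [2] | $3$ | $2/3$ |
| Small-world, rewiring $10^{-3}$, fitted in [2] | $3.09$ | $0.75$ |
| Chain, this work | $1/\sigma_{DP}\approx2.55$ | $1$ |

Appendices A–C collect estimates for DP alone. They are of a familiar kind [5,6,8,9], and we prove them because we need them uniformly below $q_{DP}$. Appendix D proves the lower bound on $p_c$ by adapting Gouéré's multiscale argument for continuum percolation [10].

The upper bound, in Appendix E, is the main new step. It builds on Durrett's observation that adding a site to the right of a set raises the expected position of its right edge at all later times [11]. We apply this to entire captured cascades, with a gain proportional to their width. Appendix F proves Theorem 2.

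## III. Discussion

### A. General model observations

The proof identifies $s_c$, up to constants, with the correlation volume multiplied by the probability of surviving one correlation time. Webs thus percolate when a correlation volume contains of order one *surviving* seed. For the present model, this supplies the survival factor missing from an estimate like that of Ref. [4].

### B. Small-world networks and the critical brain hypothesis

On the chain, (1+1)-dimensional DP gives $b=1$ rather than $0.75$. It is natural to read the measured value as an effective exponent between the one-dimensional and mean-field limits. We do not prove this, since our arguments use planarity and cover neither shortcuts nor longer links.

For neuronal data, the result shows that the relation between the spontaneous rate and the range of DP scaling depends on the network. At a given small $p$, that range is longer on the chain than in mean-field theory by a factor of order $p^{-1/3}$.

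## IV. Conclusions

Near the DP point of the nearest-neighbour chain, the inverse critical rate, the DP cut-off and the merging scale agree up to constants. The merging scale attains the order $1/p$ allowed by Eq. (1). It remains open to prove that larger webs have the exponents of two-dimensional undirected percolation.

## Appendix A: Methods

Constants $c,C>0$ may change from line to line. They do not depend on $p$, $q$ or the scales involved. Throughout, $q\in[1/2,q_{DP})$ is sufficiently close to $q_{DP}$. We write $\theta(t)$ for the probability that $\mathcal C$ reaches time $t$.

A *route* is a sequence of adjacent sites that may run in either direction of time. By planarity, two open paths whose left-right order changes share a site. So do two routes crossing a box horizontally and vertically. The bonds are invariant in law under translations and under reflection of space or time. We use the Harris inequality without comment when intersecting increasing events, or decreasing events. For this inequality, the BK inequality and finite-range-dependent percolation, see Ref. [12].

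### Quoted results

Let $V(m,n)$ be the probability that an open path crosses $[0,m]\times[0,n]$ from bottom to top. Let $H(m,n)$ be the probability of a crossing from left to right. Non-integer arguments are rounded up. We use Theorem 2.1, Lemma 2.4 and Lemma 3.1 of Ref. [5] (arXiv numbering), the first two only for large $m,n$. Their constants do not depend on $q$.

**(R1)** For $\alpha=4/5$ there are $\kappa\in(0,1)$ and an increasing homeomorphism $g$ of $[0,1]$ such that
$$\min\{V(m,3n),H(3m,n)\}\ge g\big(\min\{V(m,\alpha\kappa n),H(\alpha m,\kappa n)\}\big).$$

**(R2)** For $\Delta>\delta>1$ there is $C=C(\Delta,\delta)$ such that
$$\max\{V(\Delta m,n),H(m,\Delta n)\}\le1-\big(1-\max\{V(\delta m,n),H(m,\delta n)\}\big)^C.$$

**(R3)** There is $\eta_0>0$ with the following properties. If $\max\{V(2m,n),H(m,2n)\}<\eta_0$, then $q<q_{DP}$. If $\min\{V(m,2n),H(2m,n)\}>1-\eta_0$, then $q>q_{DP}$.

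We also use the exponential decay of $\theta(t)$ for $q<q_{DP}$ [11].

### Correlation time

Fix an absolute constant $\eta<\eta_0$, small enough for the three Peierls arguments below. Fix also a large even $n_0$. Let $T$ be the least even integer $\ge n_0$ for which some even $W\ge2$ satisfies
$$\max\{V(3W,T),H(W,3T)\}\le\eta,\tag{A1}$$
and fix such a $W$. Exponential decay gives $T<\infty$, since $H(4n,3n)=0$ and $V(12n,n)\to0$.

Moreover $T\to\infty$ as $q\uparrow q_{DP}$. Otherwise $T$, and hence $W$, would stay bounded along a sequence. By continuity (A1) would then hold at $q_{DP}$, contradicting (R3).

A *scale* is an even integer $n$ with $n_0\le n<T$.

**Lemma 1.** *For each scale $n$ there is an even width $w_n\le2n$ such that, for all integers $j,\lambda\ge1$,*
$$V(w_n,jn)\ge c^j,\qquad H((j+1)w_n,jn)\ge c^j,\tag{A2}$$
$$\max\{V(\lambda w_n,n),H(w_n,\lambda n)\}\le1-c(\lambda).\tag{A3}$$

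*Proof.* We follow the proof of Theorem 1.3 in Ref. [5]. Put $h(m)=H(\alpha m,\kappa n)$ and $v(m)=V(m,\alpha\kappa n)$. Let $w=w_n$ be the least even $m\ge2$ with $h(m)\le v(m)$. Then $w\le 2n$, because $h(2n)=0$. For fixed $m$ we have $h\to1$ and $v\to0$ as $n\to\infty$, uniformly in $q$. So $w$ is large when $n_0$ is. Set
$$y=\max\{h(w),v(w-2)\}=\max_{m\in\{w-2,w\}}\min\{h(m),v(m)\}.$$

By (R1), both $V(w,3n)$ and $H(2w,n)$ are at least $g(y)$. By (R3), $y\le1-c$. Apply (R2) to the sides $\lceil\alpha w\rceil$ and $\lceil\alpha\kappa n\rceil$, with $\delta=1.1$ and $\Delta=2\lambda/\kappa$. This bounds the left side of (A3) by $1-(1-y)^{C(\lambda)}$, proving (A3). For $\lambda=3$ that left side exceeds $\eta$, because $n<T$. Thus $y\ge c$.

For the first bound in (A2), take vertical crossings of the boxes $[0,w]\times[2in,(2i+3)n]$. Join them by horizontal crossings of their overlaps in both directions. For the second, take left-right crossings of $[iw,(i+2)w]\times[in,(i+1)n]$. Join them by vertical crossings of $[(i+1)w,(i+2)w]\times[in,(i+2)n]$. ∎

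## Appendix B: Width of cascades

For even $b$, let $\mathbb H_b=\{b,b-2,\dots\}$. Let $r_t$ be the largest position reached at time $t$ from $\mathbb H_0\times\{0\}$. Restart at time $t$ from the whole half-line ending at $r_t$. This shows that $r_{t+u}$ is at most $r_t$ plus an independent copy of $r_u$, a property we call *subadditivity*.

At scale $n$, let $X\ge0$ be the largest position reached by time $4n$ from $\{x\le0\}\times[0,4n]$. Applying Lemma 1 to $j$ adjacent columns gives
$$P(X\ge jw_n)\le e^{-cj},\qquad P(r_t<-jw_n)\le e^{-cj}\quad(t\le4n).\tag{B1}$$
Thus $EX^2$ and $Er_t^2$ are at most $Cw_n^2$.

**Lemma 2.** *Let $n\le N$ be scales.*

1. *We have $w_N\ge cw_n$. Uniformly in $q$, $w_N/w_n\to\infty$ as $N/n\to\infty$, and $W/w_n\to\infty$ as $T/n\to\infty$. If $T\le Kn$, then $W\le C(K)w_n$.*
2. *We have $\dfrac{w_N}N\le\dfrac{C}{\log(2N/n)}\,\dfrac{w_n}n$.*
3. *For each $\lambda$, we have $H(\lambda w_n,2n)\ge c(\lambda)$ once $n\ge n(\lambda)$.*

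*Proof.* (1) By (A2) and (A3), $c\le H(2w_n,n)\le e^{-c\lfloor2w_n/w_N\rfloor}$. This gives $w_N\ge cw_n$. Stacking independent boxes shows that $H(\lambda w_n,t)\to1$ as $t/n\to\infty$, for every fixed $\lambda$. Comparison with (A3) and (A1) gives the two limits. The last claim follows from
$$\eta\ge V(3W,T)\ge1-(1-c^{K})^{\lfloor3W/w_n\rfloor}.$$

(2) Write $w=w_n$. As in Proposition 4.1 of Ref. [5], work in the time interval $[0,3n]$. Combine vertical crossings of the columns $[-w,0]$ and $[2w,3w]$ with a left-right crossing of $[-w,3w]$. This gives $P(r_{3n}\ge2w)\ge c$. Also $P(r_{3n}<w)\ge c$ by (A3). Hence
$$E(r_{3n})_+\ge cw_n,\qquad E(r_{3n}-Er_{3n})_+\ge cw_n.$$
The first bound at scale $N$, together with subadditivity and (B1), gives
$$w_N/N\le Cw_n/n.\tag{B2}$$
Now use the second bound at scale $Kn$, and dominate $r_{3Kn}$ by a sum of $K$ independent copies of $r_{3n}$. We obtain
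$$cw_{Kn}\le C\sqrt K\,w_n+K\,Er_{3n}-Er_{3Kn}.$$

Put $v_j=w_{K^jn}/(K^jn)$ and $\beta_j=Er_{3K^jn}/(K^jn)$. For a fixed large $K$, the last inequality implies
$$cv_{j+1}\le\tfrac c2v_j+\beta_j-\beta_{j+1}.$$
Let $J$ be maximal with $K^Jn\le N$. Since $|\beta_j|\le Cv_j\le Cv_0$, summation gives $\sum_{j=0}^Jv_j\le Cv_0$. Each term is at least $cw_N/N$ by (B2), which proves the claim.

(3) Let $n'$ be the largest even integer $\le n/j$. Part 2 gives $jw_{n'}\ge cw_n\log j$. Choose $j$ so that this exceeds $\lambda w_n$, and apply (A2) at scale $n'$. ∎

## Appendix C: The cut-off size

A site has an *$n$-arm* if an open path from it lasts $3n$ steps or moves a lateral distance $2w_n$. Let $\pi_n$ be the probability of this event, and put
$$S_n=nw_n\pi_n.$$

### Ladders

Write $w=w_n$. A *ladder* of length $jn$ has two rails, which are vertical crossings of $[-w,0]\times[0,jn]$ and $[w,2w]\times[0,jn]$. Its rungs cross each box $[-w,2w]\times[in,(i+2)n]$, $0\le i\le j-2$, in both horizontal directions. We keep only the rung sites between the rails. By (A2), a ladder exists with probability at least $c^j$. It has two properties.

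**(L1)** Each ladder site leads to every ladder site at least $7n$ steps later. Indeed, a rung site leads to a rail, and is reached from a rail, within $2n$ steps. A rail leads to both rails within $3n$ steps.

**(L2)** Consider an open path within the times $[0,jn]$ that starts or ends in the column $[0,w]$. If it lasts $3n$ steps or moves a distance $2w$, it meets the ladder. Indeed, a path avoiding the rails stays strictly between them. It then cannot move $2w$, and it meets a rung within $3n$ steps.

**Lemma 3.** *For scales $n\le N$,*
$$\pi_N\ge\theta(4N)\ge c\,\pi_n\sqrt{w_n/w_N}.\tag{C1}$$

*Proof.* Let $y$ be the probability that the segment $[0,w_n]\times\{0\}$ leads to time $4N$. A vertical crossing of $[0,w_N]\times[0,8N]$ passes time $4N$ in one of $\lceil w_N/w_n\rceil$ such segments. Independence of past and future gives $c\le\lceil w_N/w_n\rceil y^2$.

Now require an $n$-arm from the origin, a ladder of length $13n$, and a path lasting $4N$ steps from $[0,w_n]\times\{10n\}$. By (L1) and (L2), the origin then reaches time $4N$. Thus $\theta(4N)\ge c\pi_ny$. ∎

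In particular $\pi_n\asymp\theta(4n)$, so $\pi_N\le C\pi_n$. Equations (B2) and (C1) give $N/n\ge cw_N/w_n\ge c(\pi_n/\pi_N)^2$. With $w_N\ge cw_n$, it follows that
$$c\,\frac Nn\le\frac{S_N}{S_n}\le C\Big(\frac Nn\Big)^2,\qquad\frac{\pi_n}{\pi_N}\le C\Big(\frac{S_N}{S_n}\Big)^{1/3}.\tag{C2}$$
They also give $\theta(t)\le C\pi_n\sqrt{n/(t+1)}$ for $t\le4n$. Hence
$$\sum_{t\le4n}\theta(t)\le Cn\pi_n.\tag{C3}$$

Let $U_n$ be the set of sites in $[0,w_n]\times[0,n]$ that lead to time $4n$ by an open path inside $|x|\le\Lambda w_n$.

**Lemma 4.** *There are an integer $\Lambda\ge5$ and a constant $c_1>0$ such that $P(|U_n|\ge c_1S_n)\ge c$ at every scale. Consequently,*
$$P(U_n\text{ contains a seed})\ge c\min(1,pS_n).\tag{C4}$$

*Proof.* First drop the lateral restriction. Then $E|U_n|\ge cS_n$ by (C1). Let $Y_t$ count the sites of $U_n$ at time $t$. For $t\le u$, a site counted by $Y_t$ must reach time $u$, and this is independent of $Y_u$. Thus
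$$E[Y_tY_u]\le(w_n+1)\,\theta(u-t)\,EY_u.$$
By (C3), $E|U_n|^2\le CS_nE|U_n|$, and the Paley–Zygmund inequality applies. By (B1), the restriction changes $U_n$ with probability at most $2e^{-c(\Lambda-1)}$. Take $\Lambda$ large. Equation (C4) follows because seeds are independent of bonds. ∎

**Lemma 5.** *At every scale, $c(n/T)^2s_c\le S_n\le Cs_c$.*

*Proof.* Take $j$ translates of the event $\{|U_n|\ge c_1S_n\}$, spaced by $4n$ in time, and a ladder of length $(4j+7)n$. All the counted sites lead to the top of the right rail. By time reversal,
$$(w_n+1)\,P(|\mathcal C|\ge jc_1S_n)\ge c^{\,j+2}.$$
Letting $j\to\infty$ gives $S_n\le Cs_c$.

For the other bound, by (C2) it suffices to treat one scale $n\asymp T$. By Lemma 2 we can choose it with $2w_n\le W\le Cw_n$. Divide space-time into *cells* $[iW,(i+1)W)\times[jT,(j+1)T)$. The *block* of this cell is $[(i-1)W,(i+2)W]\times[(j-1)T,(j+1)T]$. Let $Z$ count the sites of the cell that are reached, inside its block, from the bottom or sides of the block. By (A1),
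$$P(Z>0)\le3\eta.\tag{C5}$$

Split $Z=\sum_tZ_t$ according to time. A site counted at time $u\ge t$ has a backward path that either reaches time $t$ or moves a distance $W$ before doing so. Conditionally on all bonds up to time $t$, the mean of $\sum_{u\ge t}Z_u$ is therefore at most
$$W\sum_{l\le T}\big(\theta(l)+\pi_n\big)\le CS_n.$$
Ordering the times and conditioning successively gives $EZ^k\le k!\,(CS_n)^k$. This is Khas'minskii's argument. For $\zeta=c/S_n$ with $c$ small, we get $E[e^{9\zeta Z};Z>0]\le4\eta$.

The cells met by $\mathcal C$ form a finite connected set, diagonal contact being allowed. At most $\mu^l$ such sets of $l$ cells contain the origin's cell, where $\mu$ is absolute. Outside the nine cells around the origin, each cell contains at most $Z$ sites of $\mathcal C$. The variables $Z$ are independent within each of the nine classes of $(i,j)$ modulo 3. Hölder's inequality gives
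$$Ee^{\zeta|\mathcal C|}\le e^{9\zeta WT}\sum_{l\ge1}\mu^l(4\eta)^{(l-9)_+/9},$$
which is finite for small $\eta$. Hence $s_c\le1/\zeta\le CS_n$. ∎

## Appendix D: Lower bound on the critical line

Fix a large integer $K$. Let $n_j=K^jn_0$, and let $J$ be maximal with $n_J\le T$. Put $(u_j,h_j)=(2w_{n_j},3n_j)$ for $j<J$, and $(u_J,h_J)=(W,T)$. By Lemma 2 and (C2), we may choose $K$ so that $S_{n_j}$ increases with $j$ and all ratios $u_{j+1}/u_j$ and $h_{j+1}/h_j$ lie in $[20,C]$.

Let $Q_j=[-u_j,u_j]\times[-h_j,h_j]$. Let $F_j$ be the event that a route in $2Q_j$ joins $Q_j$ to the boundary of $2Q_j$, with each of its sites reached from a seed by an open path inside $4Q_j$. Write $f_j=P(F_j)$.

Suppose that $F_{j+1}$ occurs and no seed in $4Q_{j+1}$ has an $n_j$-arm. Every activating path then has width less than $2u_j$ and duration less than $h_j$. So translates of $F_j$ by points of $u_j\mathbb Z\times h_j\mathbb Z$ occur near both ends of the route. These two events depend on disjoint regions, and there are boundedly many choices for them. Therefore
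$$f_{j+1}\le C_1f_j^2+C_1pS_{n_j},\qquad f_0\le C_1pS_{n_0}.$$
By induction, for $j<J$,
$$\max(f_j,f_{j+1})\le2C_1pS_{n_j}\quad\text{whenever }pS_{n_j}\le1/(4C_1^2).\tag{D1}$$

Call $z\in u_j\mathbb Z\times h_j\mathbb Z$ *$j$-bad* if either of the following holds:

- the translate of $F_j$ by $z$ occurs;
- an open path inside $z+4Q_j$ leads from the boundary of this box to $z+2Q_j$.

This is an increasing event determined in $z+4Q_j$. If a web meets $z+Q_j$ and leaves $z+2Q_j$, then $z$ is $j$-bad.

Now let $p\le c/s_c$ with $c$ small. Lemma 5 and (D1) give $f_J\le\eta$. For $j=J$, the second alternative forces $Z>0$ in one of 25 cells. By (C5), a point is $J$-bad with probability at most $76\eta$. An infinite web would give an infinite connected set of bad points. The range of dependence is absolute, so a Peierls count excludes this for small $\eta$. Hence $p_c\ge c/s_c$.

## Appendix E: Upper bound on the critical line

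Take scales $n$ and $kn$, write $w=w_n$, and assume $pS_n\ge1$. Let $\lambda$ be a large integer, and assume $n$ is large in terms of $\lambda$. Until $\lambda$ is fixed, the constants $c,C$ depend on neither $\lambda$ nor $k$.

### Capturing cascades

Divide time into $k$ slabs $[4ni,4n(i+1)]$, $0\le i<k$. We construct sets $M_i$ of positions at time $4ni$, starting from $M_0=\mathbb H_0$. Put $b_i=\max M_i$.

Given $M_i$, reveal its cascade $\mathcal C_i$ within slab $i$, together with the bonds of the slab that leave $\mathcal C_i$. Let $D_i$ be its set of positions at the top of the slab. Let $E_i$ be the event that:

- $\mathcal C_i$ lies in $\{x<b_i+\lambda w\}$; and
- $\mathcal C_i$ contains an open path spanning the slab inside $\{x\ge b_i-2\lambda w\}$.

Replace the revealed bonds by independent copies, and call the resulting configuration of the slab $\omega'$. Given everything revealed so far, $\omega'$ and the seeds of the slab have their original law. In $\omega'$, define:

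- $A_i$, the set of top endpoints of vertical crossings of the strip $[b_i+\lambda w,\,b_i+3\lambda w]$;
- $G_i$, the event that a seed in $\{x\ge b_i+3\lambda w\}\times[4ni,4ni+n]$ leads, within the slab, to the line $x=b_i-2\lambda w$.

Set $M_{i+1}=D_i\cup A_i$ on $E_i\cap G_i$, and $M_{i+1}=D_i$ otherwise.

The conditional probability $\gamma$ of $G_i$ does not depend on the past, and $\gamma\ge c(\lambda)$. To see this, translate the event in (C4) by $b_i+(3\lambda+\Lambda)w$ in space. Add a right-left crossing of $[b_i-2\lambda w,\,b_i+(3\lambda+2\Lambda)w]$ during the times $[n,3n]$ of the slab, using Lemma 2(3). The two paths meet, which gives $G_i$.

On $E_i\cap G_i$, the path from the seed must meet the spanning path in $\mathcal C_i$. Up to its first site in $\mathcal C_i$ it uses no resampled bond, so this piece is truly open. It meets every vertical crossing of the strip. Those crossings are also truly open, since the strip avoids $\mathcal C_i$. Hence all of $A_i$ is active and linked to $\mathcal C_i$. Induction gives the following property.

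**(P)** Every site of $M_k\times\{4nk\}$ is joined to $\mathbb H_0\times\{0\}$ by a route within the times $[0,4nk]$. Each site of that route is reached by an open path from $\mathbb H_0\times\{0\}$ or from a seed with time in $[0,4nk)$.

### Capture is often possible

Let $b_i+X_i$ be the largest position reached in slab $i$ from $\{x\le b_i\}$. Then $X_i$ has the law of $X$ in (B1). Let $B_i$ be the event that one of the columns $[b_i,b_i+\lambda w]$ and $[b_i-2\lambda w,b_i-\lambda w]$ is crossed from left to right in the slab. We have $P(B_i)\le2e^{-c\lambda}$.

If neither $E_i$ nor $B_i$ occurs, every spanning path in $\mathcal C_i$ visits $\{x<b_i-2\lambda w\}$. It therefore ends to the left of $b_i-\lambda w$. Consequently
$$b_{i+1}-b_i\le X_i+3\lambda w\,\mathbf 1_{E_i}-\lambda w\,\mathbf 1_{E_i^c\cap B_i^c}.\tag{E1}$$
The right side has mean at most $Cw+\lambda w\,[4P(E_i)-1+2e^{-c\lambda}]$.

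On the other hand $b_k\ge r_{4nk}$. Write $a_j=Er_{4nj}$. Equation (B1) and Lemma 2 give
$$Eb_k\ge a_k\ge-Cw_{kn}\ge-\frac{Ckw}{\log 2k}.\tag{E2}$$
Summing (E1) and comparing with (E2), we find for large $\lambda$ that
$$\sum_{i<k}P(E_i)\ge k/8.\tag{E3}$$

### The gain from a capture

For a set $M$ of even positions, let $R_j(M)$ be the mean of the largest position reached from $M$ after $4nj$ steps. This function is increasing in $M$, and $R_j(\mathbb H_b)=b+a_j$. The edge reached from a union is the larger of the two edges. Hence
$$R_j(M\cup A)-R_j(M)\ge R_j(M'\cup A)-R_j(M')\qquad(M\subset M').\tag{E4}$$
All terms below are integrable, because the sets involved lie between a half-line and the descendants of a half-line.

Let $A$ be the set of top endpoints of vertical crossings of $[0,2\lambda w]\times[0,4n]$. Put $g_j=ER_j(\mathbb H_0\cup A)-a_j$. We claim that
$$g_j\ge\lambda w-Cw+a_{j+1}-a_j.\tag{E5}$$

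Let $\xi$ be the set reached at time $4n$ from $\mathbb H_{\lambda w}$, so that $ER_j(\xi)=\lambda w+a_{j+1}$. Let $X$ be as in (B1), and let $\lambda w+X'$ be the largest position reached in the slab from $\{x\le\lambda w\}$.

- If $X'\le\lambda w$, a path from $\mathbb H_{\lambda w}$ either stays in the strip and ends in $A$, or visits $\{x<0\}$ and ends at or to the left of $X$.
- If $X'>\lambda w$, every such path ends at or to the left of $2X'$.

In both cases $\xi\subset\mathbb H_Y\cup A$, where $Y=2X+2X'$. By (E4),
$$R_j(\xi)\le R_j(\mathbb H_Y\cup A)\le R_j(\mathbb H_0\cup A)+Y.$$
Since $EY\le Cw$, taking expectations proves (E5).

On $E_i$ we have $D_i\subset\mathbb H_{b_i+\lambda w}$. So (E4) gives
$$R_j(M_{i+1})-R_j(D_i)\ge\mathbf 1_{E_i}\mathbf 1_{G_i}\big[R_j(\mathbb H_{b_i+\lambda w}\cup A_i)-R_j(\mathbb H_{b_i+\lambda w})\big].$$
Both $\mathbf 1_{G_i}$ and the bracket are increasing in $\omega'$ and the seeds. By the Harris inequality, the right side has mean at least $P(E_i)\,\gamma g_j$.

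The Markov property gives $ER_j(D_i)=ER_{j+1}(M_i)$. Taking $j=k-1-i$ and telescoping, we obtain
$$Eb_k\ge a_k+\gamma\sum_{i<k}P(E_i)\,g_{k-1-i}.\tag{E6}$$

By subadditivity, $a_{j+1}-a_j=a_1-e_j$ with $e_j\ge0$. Also $|a_1|\le Cw$, and $\sum_{j<k}e_j=ka_1-a_k\le Ckw$. By (E3) and (E5), the sum in (E6) is therefore at least $(\lambda-C)kw/8-Ckw$. We now fix $\lambda$ so that (E3) holds and this bound exceeds $kw$.

For all large $k$, (E2) and (E6) give $Eb_k\ge\gamma kw/2$. By (E1), $E(b_k)_+^2\le Ck^2w^2$. The Paley–Zygmund inequality yields
$$P(b_k\ge c_2kw)\ge c_2,\tag{E7}$$
where $c_2>0$ does not depend on $k$.

### Building the infinite web

Let $\ell$ be the largest even integer $\le c_2kw/4$. By Lemma 2, $\ell/w_{kn}\ge c\log k$. So, with probability tending to one as $k\to\infty$, no open path crosses $[0,\ell]$ rightwards or $[4\ell,5\ell]$ leftwards during $[0,4nk]$.

Combine this with (P) and (E7). With probability at least $c_2/2$, a route crosses $[\ell,4\ell]\times[0,4nk]$ horizontally, and its sites are activated by seeds and open paths inside $[0,5\ell]\times[0,4nk]$. No seed at the final time is used, so stacked copies of this event are independent.

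Fix $L$ with $(1-c_2/2)^L\le\eta$, and put $N=4Lkn$. A $3\ell\times N$ box then has an active horizontal crossing with probability at least $1-\eta$.

Suppose also that $N<T$ and $pS_N\ge1$. By (C4), each column of width $2\Lambda w_N$ contains, with probability at least $c$, a seeded open path spanning the times $[N,4N]$. Lemma 2 gives $\ell/w_N\ge(c/L)\log k$. For a fixed large $k$, independent columns therefore give an active vertical crossing of an $\ell\times3N$ box with probability at least $1-\eta$.

Call $(i,j)\in\mathbb Z^2$ *good* if both crossing events occur for the two boxes with lower left corner $(2i\ell,2jN)$. This has probability at least $1-2\eta$, with an absolute range of dependence. The crossings of neighbouring good points intersect. For small $\eta$ the good points percolate, so there is an infinite web.

Finally, choose $n$ as the largest even integer below $T/(4Lk)$. It is large when $q$ is near $q_{DP}$. By Lemma 5, both $S_n$ and $S_N$ are at least $cs_c$. All our assumptions thus hold for $p\ge C/s_c$, which proves $p_c\le C/s_c$.

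The last assertion of Theorem 1 follows from a change of measure of the kind used by Newman [13]. The event $\{|\mathcal C|\ge s\}$ is decided by examining at most $2s$ bonds in sequence. With $q'=2q_{DP}-q$, the Cauchy–Schwarz inequality for the likelihood ratio gives
$$P_{q'}(|\mathcal C|\ge s)^2\le P_q(|\mathcal C|\ge s)\Big(1+\frac{(q'-q)^2}{q(1-q)}\Big)^{2s}.$$
The left side stays bounded away from zero as $s\to\infty$, because $q'>q_{DP}$. Hence $1/s_c\le C(q_{DP}-q)^2$. With Appendix D, this proves Theorem 1. ∎

## Appendix F: Avalanche size distribution

Use the notation of Appendix D. Let $n=n_j$ with $j<J$, and assume $pS_n\le\varepsilon_0$ for a small constant $\varepsilon_0$.

The *first site* of a finite web is the leftmost of its earliest sites. By translation invariance, $\rho(s)$ is the probability that the origin is the first site of a finite web of size at least $s$.

### Upper bounds

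We first show, following Ref. [6], that
$$E\,|\mathcal C\cap\{t\le9n\}|\le CS_n\pi_n.\tag{F1}$$
For $6n_0\le t\le9n$, choose a scale $n'\le n$ with $6n'\le t\le12n'$. A path from the origin to $(x,t)$ gives a forward $n'$-arm at one end and a backward $n'$-arm at the other. If $|x|\ge(l+4)w_{n'}$, it also crosses $l$ intermediate columns of width $w_{n'}$. These events depend on disjoint sets of bonds. By (A3) and (C1),
$$\sum_xP\big((x,t)\in\mathcal C\big)\le Cw_{n'}\pi_{n'}^2\le Cw_n\pi_n^2.$$
The final bound also holds for $t<6n_0$, since $w_n\pi_n^2\ge c$ by (C1). Summing over $t$ proves (F1).

Next consider a finite web with first site in $Q_j$ and duration at least $9n$. It joins $Q_j$ to the boundary of $2Q_j$, and all its seeds have time at least $-3n$. Let $F_j'$ be the event that a seed with time in $[-3n,6n]$ has an $n$-arm and leads to $2Q_j$. The seeds and open bonds of the web witness $F_j\cup F_j'$, since an activating path that leaves $4Q_j$ must do so sideways.

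In $F_j'$, a seed at $|x|\ge(l+6)w_n$ needs $l$ column crossings that are independent of its arm. Thus $P(F_j')\le CpS_n$. With (D1), we get
$$P(F_j\cup F_j')\le CpS_n\le1/2.$$
Distinct webs give disjoint witnesses. By the BK inequality, the mean number of these webs is at most $CpS_n$. Their number per site is therefore at most $Cp\pi_n$.

Every site of a shorter web is reached from a seed at most $9n$ steps earlier. By (F1) and time reversal, such sites have density at most $CpS_n\pi_n$. Separating long from short webs, and likewise for cascades, we obtain
$$\rho(s)\le Cp\pi_n\Big(1+\frac{S_n}s\Big),\qquad P(|\mathcal C|\ge s)\le C\pi_n\Big(1+\frac{S_n}s\Big).\tag{F2}$$
The same separation gives
$$\Phi\le\theta(9n)+CpS_n\pi_n\le C\pi_n.\tag{F3}$$

### Lower bounds

Let $\hat U$ be the time-reversed version of $U_n$. It consists of the sites in $[0,w_n]\times[14n,15n]$ reached from time $11n$ inside $|x|\le\Lambda w_n$. Let $I$ be the event that $U_n$ contains a seed, $|\hat U|\ge c_1S_n$, and there is a ladder of length $15n$.

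By Lemma 4, $P(I)\ge cpS_n$. By (L1) and (L2), on $I$ the seed activates all of $\hat U$. The event $I$ is determined inside $\Lambda Q_j$.

Require in addition that no point of $u_j\mathbb Z\times h_j\mathbb Z$ on the boundary of $(\Lambda+5)Q_j$ is $j$-bad. This is independent of $I$. It involves boundedly many decreasing events, each of probability at least $c$ by (D1) and (A3). It confines the web of the seed to $(\Lambda+5)Q_j$. Dividing by the volume of this box gives the first of the bounds
$$\rho(c_1S_n)\ge cp\pi_n,\qquad P(|\mathcal C|\ge c_1S_n)\ge c\pi_n.\tag{F4}$$
For the second, replace the seed in $I$ by an $n$-arm from the origin.

### Proof of Theorem 2

Let $p=p_c(q)$ and $1\le s\le s_*=\varepsilon/p$. By Lemma 5 and Theorem 1, $S_{n_{J-1}}\ge c/p$. So, for small $\varepsilon$, there is a smallest $n=n_j$, $j<J$, with $c_1S_n\ge s$. By (C2), $S_n\asymp s$, and hence $pS_n\le C\varepsilon\le\varepsilon_0$. Equations (F2) and (F4) give
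$$\rho(s)\asymp p\pi_n,\qquad P(|\mathcal C|\ge s)\asymp\pi_n.$$
This proves Eq. (2).

Let $N$ be the scale chosen in this way for $s_*$. For $s\le s_*$, (C2) gives
$$\frac{\rho(s)}{\rho(s_*)}\le C\frac{\pi_n}{\pi_N}\le C\Big(\frac{s_*}s\Big)^{1/3}.$$
For $s\ge s_*$, (F3) gives
$$\rho(s)\le\frac\Phi s\le\frac{C\pi_N}s\le C\rho(s_*)\frac{s_*}s.$$
This proves Eq. (3). It follows that
$$s^{2/3}\rho(s)\le C\,s_*^{2/3}\rho(s_*)\,\min(s/s_*,\,s_*/s)^{1/3}.$$
Every maximizer of the left side is therefore comparable to $s_*$, so $s_m\asymp1/p$. ∎
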